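# Semiparametric Efficient Estimation by Second-Order Kernels: Minimax Optimality and the $n^{-1/4}$ Condition in Smooth Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semiparametric estimator usually starts from a preliminary estimator, and the usual proofs of efficiency require its error to be $o(n^{-1/4})$. We study when this requirement is necessary and what is possible without it. We treat models with bounded likelihood ratios, $\kappa$-Hölder second derivatives and a locally stable score operator. The preliminary estimator is arbitrary, is independent of the sample, and has error at most $\varepsilon$ in a norm of type 2. For $\varepsilon=o(n^{-1/(4+2\kappa)})$, we prove that a second-order U-statistic, obtained from a convex problem, is minimax among all estimators up to a constant factor and an $o(n^{-1/2})$ term. In this range, some second-order U-statistic is efficient whenever any estimator is. For Hilbert and $L^q$ spaces with an injective score operator, it follows that the $n^{-1/4}$ condition is necessary exactly when the Hessian of the bias of the efficient influence function is not compact. When $\kappa=1$ the range is $o(n^{-1/6})$, and this exponent is sharp: at slower polynomial rates, U-statistics of every fixed order can fail although efficient estimation is possible.

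Key Words: Semiparametric model, semiparametric efficiency, higher-order influence function, minimax lower bound, compact operator

## 1. Introduction

In a semiparametric model, the law of the observations depends on a finite-dimensional parameter $\theta$ and an infinite-dimensional parameter $\eta$. A common way to estimate $\theta$ is to fit the model by some nonparametric method and then correct the fit by the efficient score. The remaining bias is quadratic in the error of the fit, so the result is efficient when that error is $o(n^{-1/4})$ (van der Vaart (2000), Chernozhukov *et al.* (2018)).

Imaizumi (n.d.) seeks a version of this procedure that applies to general models, needs no analytical form of the efficient score, and accepts any estimator of $\eta$. He represents the score operator by a kernel fitted to numerical derivatives. His theory also assumes that a remainder is negligible, and for a quadratic remainder this is again the $n^{-1/4}$ condition. His program thus leads to a basic question. Given the derivatives of a model and a preliminary estimator of known accuracy, is efficient estimation possible? If it is not, what is the best that can be done?

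Two lines of research give partial answers. Higher-order influence functions (Robins *et al.* (2008), van der Vaart (2014)) remove more of the bias by U-statistics. Their optimality has been proved through priors built for particular problems (Birgé and Massart (1995), Robins *et al.* (2009)). Structure-agnostic lower bounds (Balakrishnan *et al.* (2023), Jin and Syrgkanis (2025)) show, for important classes of functionals, that the quadratic bias cannot be removed at all. To our knowledge, no criterion decides between these two situations in a general model.

We give such a criterion under Assumptions 1–3 below. They require a norm of type 2, bounded likelihood ratios, $\kappa$-Hölder second derivatives and a stable score operator. They impose no particular form on the model. Our results are the following.

1. For accuracy $o(n^{-1/(4+2\kappa)})$, the minimax error is the value of a convex problem in the first two derivatives of the model, up to a constant factor and an $o(n^{-1/2})$ term. A second-order U-statistic attains it (Theorem 1).
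2. In the same range, we characterize the attainable influence functions. Efficient estimation is possible if and only if it is possible by a second-order U-statistic (Theorem 2).
3. For Hilbert and $L^q$ spaces with an injective score operator, an influence function is attainable at accuracy $n^{-1/4}$ if and only if the Hessian of its bias is compact (Theorem 3).
4. For $\kappa=1$, the exponent $1/6$ cannot be improved, even with U-statistics of any fixed higher order (Theorem 4).

The main step is the lower bound. We differentiate a smoothed median of an arbitrary estimator with respect to the parameter. A dimension-free second-order Rolle theorem then shows that these derivatives contain a good second-order influence function.

Section 2 sets up the model. Section 3 gives the estimator and the theorems, Section 4 treats examples, and Section 5 concludes. The proofs are in the appendix.

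## 2. Preliminary

### 2.1 Semiparametric model

We observe i.i.d. $Z_1,\dots,Z_n$ from $P_\xi$, where $\xi=(\theta,\eta)$ belongs to a real Banach space $(E,\|\cdot\|)$. The target is a real functional $\psi(\xi)$, for example a coordinate of $\theta$.

A preliminary estimator of $\xi$ is computed from independent data. Following Balakrishnan *et al.* (2023), we condition on it and use only its accuracy. We move it to the origin, so that the parameter set is
$$\{\xi\in E:\|\xi\|\le\varepsilon\}.$$

Write $P=P_0$ and $p_\xi=dP_\xi/dP$, and let $\mathbb P_n$ be the empirical measure. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(P)$ or $L^2(P^2)$. Linear maps carry the operator norm. For a symmetric bilinear map $S$ on $E$, $\|S\|$ is the supremum of the norm of $S(h,h)$ over $\|h\|\le1$. By polarization, this is within a factor 2 of the bilinear norm.

### 2.2 Derivatives of the model

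Fix $M\ge1$ and $\kappa\in(0,1]$.

**Assumption 1.** *$E$ has type 2. That is, $\mathbb E\|\sum_j s_jh_j\|^2\le M^2\sum_j\|h_j\|^2$ for all finite families $h_j\in E$, where the $s_j$ are independent random signs.*

Hilbert spaces and $L^q$ spaces with $2\le q<\infty$ have type 2. So do their finite products and closed subspaces.

**Assumption 2.** *On the open unit ball of $E$, $M^{-1}\le p_\xi\le M$, and the maps $\xi\mapsto p_\xi\in L^2(P)$ and $\xi\mapsto\psi(\xi)$ are twice continuously differentiable. Denote their first and second derivatives by $B_\xi,C_\xi$ and $\psi'_\xi,\psi''_\xi$, omitting the subscript at $\xi=0$. The norms of $B,C,\psi',\psi''$ are at most $M$, and*
$$\|C_\xi-C\|+\|\psi''_\xi-\psi''\|\le M\|\xi\|^\kappa .$$

The operator $B:E\to L^2(P)$ is the score operator for $(\theta,\eta)$. Its adjoint is $B^*:L^2(P)\to E^*$. All values of $B_\xi$ and $C_\xi$ have mean zero under $P$.

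**Assumption 3.** *For all $\|\xi\|<1$ and $h,u\in E$, the following hold.*

1. $\|B_\xi u\|_2\le M\|Bu\|_2$.
2. $\|C(h,u)\|_2+|\psi''(h,u)|\le M\|h\|\,\|Bu\|_2^{\kappa}\,\|u\|^{1-\kappa}$.

This is the stability of the score operator: a direction with little information at the origin also has little information nearby. If $E$ is a Hilbert space and $B^*B$ is continuously invertible, it follows from Assumption 2 after enlarging $M$. Section 4 verifies all three assumptions for a broad class of models on $L^q$, $q>4$, with $\kappa=(q-4)/(q-2)$.

The norm can also express structure. For example, a bound on $\eta$ in a reproducing kernel Hilbert space $\mathcal H$ is included by using $(\|\xi\|^2+\varepsilon^2\|\eta\|_{\mathcal H}^2)^{1/2}$. This change preserves Assumptions 1–3 and their constants.

### 2.3 Semiparametric efficient estimation

An *influence function* is a mean-zero $\varphi\in L^2(P)$ with $B^*\varphi=\psi'$. If one exists, the one of least norm is the efficient influence function $\varphi^*$. It lies in the closure of the range of $B$.

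We say that $\psi$ *can be estimated efficiently at accuracy $\varepsilon_n$* if there are estimators $T_n$ such that
$$\sqrt n\,(T_n-\psi(\xi_n))\rightsquigarrow\mathcal N(0,\|\varphi^*\|_2^2)\quad\text{under }P_{\xi_n},$$
for every sequence with $\|\xi_n\|\le\varepsilon_n$. A mean-zero $\varphi\in L^2(P)$ is *attainable at accuracy $\varepsilon_n$* if there are estimators with
$$T_n-\psi(\xi)=(\mathbb P_n-P_\xi)\varphi+o_{P_\xi}(n^{-1/2})\quad\text{uniformly in }\|\xi\|\le\varepsilon_n .$$

For $g\in L^2(P)$, define the symmetric form
$$Q_g(h,u):=\psi''(h,u)-\langle g,C(h,u)\rangle .$$
It is the Hessian at the origin of $\xi\mapsto\psi(\xi)-P_\xi g$. Up to sign, it is therefore the Hessian of the bias of the one-step estimator $\psi(0)+\mathbb P_ng$. We call $Q_g$ *compact* if $h\mapsto Q_g(h,\cdot)$ is a compact operator from $E$ to $E^*$.

## 3. Proposed method

### 3.1 Kernel representation

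A *kernel* is a symmetric $k\in L^2(P^2)$. We identify it with its integral operator, whose Hilbert–Schmidt norm is $\|k\|_2$ and whose operator norm is $\|k\|_{\rm op}$. It represents the form
$$B^*kB(h,u)=\langle kBh,Bu\rangle .$$

Call $(g,k)$ *centered* if $Pg=0$ and $\int k(\cdot,z)\,dP(z)=0$. For a centered pair, let
$$T_{g,k}:=\psi(0)+\frac1n\sum_{i}g(Z_i)+\frac1{2n(n-1)}\sum_{i\ne j}k(Z_i,Z_j).\tag{1}$$
The last term removes the part of $Q_g$ that $k$ represents. We measure a pair by
$$L(g,k):=\frac{\|g\|_2}{\sqrt n}+\frac{\|k\|_2}{n}+\varepsilon\|\psi'-B^*g\|+\varepsilon^2\|Q_g-B^*kB\|,$$
and we put
$$\omega:=\inf_{g,k}L(g,k),\qquad \delta:=\varepsilon^{2+\kappa}+\frac{\varepsilon^\kappa}{\sqrt n}.$$
The first two terms of $L$ correspond to standard deviations and the last two to biases. Centering a pair does not increase $L$.

### 3.2 Construction of the estimator

The estimator is built in three steps.

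**(i) Differentiate the model.** Evaluate $B,C,\psi',\psi''$ at the preliminary estimator.

**(ii) Fit the kernel.** Find a centered pair $(\hat g,\hat k)$ that minimizes, to within $\delta$, the convex function
$$L(g,k)+\Big(\varepsilon^3+\frac{\varepsilon}{\sqrt n}\Big)\big(\|kB\|+\varepsilon\|k\|_{\rm op}\big).\tag{2}$$

**(iii) Correct the preliminary estimator.** Set $\hat\psi:=T_{\hat g,\hat k}$.

These steps use neither the efficient score nor the method that produced the preliminary estimator. Problem (2) is infinite-dimensional, and we make no claim about its computational cost.

### 3.3 Theory underlying the method

The first theorem compares $\hat\psi$ with all estimators.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $n\ge2$ and $0<\sqrt n\,\varepsilon^{2+\kappa}\le1$. There is a constant $c_M$, depending only on $M$, with the following properties.*

*(a) The proposed estimator satisfies*
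$$\sup_{\|\xi\|\le\varepsilon}\{\mathbb E_\xi(\hat\psi-\psi(\xi))^2\}^{1/2}\le c_M(\omega+\delta).$$

*(b) Let $T$ be any estimator, possibly randomized, and let $r>0$. If $P_\xi(|T-\psi(\xi)|\le r)\ge3/4$ for all $\|\xi\|\le\varepsilon$, then*
$$\omega\le c_M(r+\delta).$$

If $\sqrt n\,\varepsilon^{2+\kappa}\to0$, then $\delta=o(n^{-1/2})$. If also $\varepsilon\ge n^{-1/2}$, then $\omega\ge\|\psi'\|/(M\sqrt n)$. For a fixed model with $\psi'\ne0$, $\omega$ is then the minimax rate, whether or not it is of order $n^{-1/2}$.

Although Theorem 1 contains a constant factor, it gives an exact criterion for efficiency.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\sqrt n\,\varepsilon_n^{2+\kappa}\to0$.*

*(a) A mean-zero $\varphi\in L^2(P)$ is attainable at accuracy $\varepsilon_n$ if and only if there are $g_n$ and $k_n$ such that*
$$\begin{gathered}\|g_n-\varphi\|_2\to0,\qquad\|k_n\|_2=o(\sqrt n),\\ \varepsilon_n\|\psi'-B^*g_n\|+\varepsilon_n^2\|Q_{g_n}-B^*k_nB\|=o(n^{-1/2}).\end{gathered}\tag{3}$$
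*In that case it is attained by estimators of the form (1).*

*(b) Suppose that $\varphi^*$ exists. Then $\psi$ can be estimated efficiently at accuracy $\varepsilon_n$ if and only if (3) can be satisfied with $\varphi=\varphi^*$.*

By (3), the attainable functions form a closed affine set. If it is nonempty, its element of least norm gives the efficiency bound for uniformly asymptotically linear estimators at that accuracy. Part (a) also holds when the preliminary estimator, the norm and $\varphi$ vary with $n$, provided that $M$ and $\kappa$ are fixed and $\|\varphi\|_2$ is bounded.

At accuracy $n^{-1/4}$, the criterion becomes a property of one operator.

**Theorem 3.** *Let Assumptions 1–3 hold, let $B$ be injective, and let $\varphi^*$ exist. Suppose that $E$ is reflexive and $E^*$ has the approximation property, as is true for Hilbert spaces and for $L^q$ with $2\le q<\infty$.*

*(a) For every $\tau>0$, a function $\varphi$ is attainable at accuracy $\tau n^{-1/4}$ if and only if it is an influence function and $Q_\varphi$ is compact.*

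*(b) If $Q_{\varphi^*}$ is not compact, then $\psi$ can be estimated efficiently at accuracy $\varepsilon_n\in(0,1)$ if and only if $\varepsilon_n=o(n^{-1/4})$.*

*(c) If $Q_{\varphi^*}$ is compact, then $\psi$ can be estimated efficiently at some accuracy with $n^{1/4}\varepsilon_n\to\infty$.*

One might expect that U-statistics of higher order extend Theorems 1 and 2 to slower rates. In general they do not.

**Theorem 4.** *There is a model satisfying Assumptions 1–3, with $E=\ell^2$, $\kappa=1$ and $B^*B$ continuously invertible, such that the following hold for $\varepsilon_n=n^{-c}$ and every $c\in(0,1/6)$.*

*(a) $\psi$ can be estimated efficiently at accuracy $\varepsilon_n$.*

*(b) For each fixed $K$ and every sequence $U_n$ of U-statistics of order $K$, with square-integrable kernels that may depend on $n$,*
$$\sup_{\|\xi\|\le\varepsilon_n}n\,\mathbb E_\xi(U_n-\psi(\xi))^2\to\infty .$$

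### 3.4 Relation with existing methods

Estimators of the form (1) go back to Bickel and Ritov (1988) and Robins *et al.* (2008). Higher-order orthogonal scores are constructed by Waterman and Lindsay (1996), Mackey *et al.* (2018) and Bonhomme *et al.* (2024). Escanciano and Terschuur (2026) study the existence and cost of second-order orthogonality. Our main contribution is the converse, Theorem 1(b), which applies to every estimator.

The closest predecessors of Theorem 1 concern diagonal quadratic functionals in the Gaussian sequence model. There, quadratic estimators are rate optimal over quadratically convex sets (Donoho and Nussbaum (1990)) and can fail over other sets (Cai and Low (2005)). Type 2 plays the role of quadratic convexity here, as it does for mean estimation in Neykov (2025). For linear functionals, the use of convex duality goes back to Donoho and Liu (1991).

Klaassen (1987) characterizes efficient estimability by the existence of a suitable estimator of the influence function. Condition (3) instead involves only derivatives of the model at one point. Ritov and Bickel (1990) show that information bounds can be unattainable. Structure-agnostic rates for particular classes of functionals are given by Balakrishnan *et al.* (2023), Bonvini *et al.* (2024), Jin and Syrgkanis (2025) and Jin *et al.* (2025). Those results allow some norms and slower rates that ours do not. Ours allow general score operators and Hessians, and they decide efficiency as well as the rate.

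## 4. Examples

Many models depend on the nuisance functions through their values at observed points and through integrals. For these models the criterion is explicit.

Let $4<q<\infty$ and $\xi=(\theta,\eta_1,\dots,\eta_d)$. Each $\eta_j$ is a vector-valued function in $L^q(\nu_j)$, where $\nu_j$ is a nonatomic probability measure. Let $E$ be the product space or a closed subspace of finite codimension. Write $|\cdot|_s$ for the product norm with $L^s$ in place of $L^q$. Suppose that
$$p_\xi(z)=F\big(z;\theta,\eta_1(x_1),\dots,\eta_d(x_d),J_1,\dots,J_d\big),\qquad J_j=\int G_j(z,x,\eta_j(x))\,d\nu_j(x),\tag{4}$$
where the $x_j$ are components of $z$ and the $G_j$ may be vector-valued. Let $\psi$ be a coordinate of $\theta$.

**Assumption 4.** *The following hold.*

1. *$F$ is bounded above and away from zero. The derivatives of $F$ and $G_j$ of orders one to three in their parameter arguments are bounded, uniformly in $z$ and $x$, on convex sets containing all values of those arguments.*
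2. *Under $P$, each $X_j$ has a bounded density $\rho_j$ with respect to $\nu_j$. Each pair $(X_j,X_l)$, $j\ne l$, has a bounded density with respect to $\nu_j\otimes\nu_l$.*
3. *For some $c>0$, $\|Bh\|_2\ge c|h|_2$ on $E$.*

The last condition is the usual invertibility of the information operator. Let $F_{jj}$ be the Hessian of $F$ in the argument $\eta_j(x_j)$, let $F_{J_j}$ be its gradient in $J_j$, and let $G_j''$ be the Hessian of $G_j$ in its last argument. Evaluate them at $\xi=0$, and define the matrix function
$$D_jg(x):=\rho_j(x)\,\mathbb E[gF_{jj}\mid X_j=x]+\mathbb E[g\,F_{J_j}\cdot G_j''(Z,x)].$$

**Proposition 1.** *Under Assumption 4, the model (4) satisfies Assumptions 1–3 with $\kappa=(q-4)/(q-2)$. Suppose that $\liminf n^{1/4}\varepsilon_n>0$ and $\sqrt n\,\varepsilon_n^{2+\kappa}\to0$. Then $\varphi$ is attainable if and only if it is an influence function and $D_j\varphi=0$ almost everywhere for every $j$.*

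Sections 4.1 and 4.2 concern this range of $\varepsilon_n$. To keep the errors of the preliminary estimator bounded, we write them as $\lambda(\eta_j)$. Here $\lambda$ is smooth, has bounded derivatives and a sufficiently small range, and equals the identity near zero.

### 4.1 Partially linear models

Consider a partially linear model with a binary regressor $A$, a covariate $X$ of known nonatomic law, and independent errors with the logistic density $f$. Both the regression function and $P(A=1\mid X)$ are unknown. Let $e$ be the preliminary residual, and let $\pi(X)$ be the preliminary propensity, bounded away from 0 and 1. Put
$$S=-\frac{f'(e)}{f(e)},\qquad V=\frac{A-\pi}{\pi(1-\pi)}.$$
The model has the form (4) with one two-dimensional nuisance function:
$$p_\xi=\frac{f(e-\theta A-\lambda(\eta^{(1)}(X)))}{f(e)}\,\{1+V\lambda(\eta^{(2)}(X))\}.$$
The scores are $(h_\theta A+h^{(1)})S+h^{(2)}V$, and Assumption 4 holds.

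An influence function satisfies $\mathbb E[\varphi S\mid X]=0$ and $\mathbb E[\varphi AS]=1$. Attainability also requires $\mathbb E[\varphi SV\mid X]=0$. These conditions are incompatible, because $AS=\pi S+\pi(1-\pi)SV$. No influence function is attainable, in line with the lower bound of Jin *et al.* (2025).

Next consider the logistic additive model, where $Y\in\{0,1\}$ has log-odds $\theta A+\sum_j\eta_j(X_j)$ and the covariate law is known. Assume that $A$ and the preliminary log-odds are bounded, that $A$ is not an additive function of $X$, and that $X$ has a density bounded above and away from zero on $[0,1]^d$. Impose $\int\eta_j=0$ for $j\ge2$. Then Assumption 4 holds.

Let $\mu$ be the preliminary success probability. The first derivative of $F$ in $\eta_j(x_j)$ is $Y-\mu$, and $F_{jj}=(Y-\mu)(1-2\mu)$. By Proposition 1, the least variance of an attainable influence function is the reciprocal of
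$$\inf_{a_j,b_j}\ \mathbb E\Big[\mu(1-\mu)\Big\{A-\sum_j a_j(X_j)-\mu\sum_jb_j(X_j)\Big\}^2\Big].$$
If the infimum is zero, none is attainable. The classical efficient information is the same expression with $b_j=0$.

### 4.2 Copula model

Let $c_\theta$ be a one-parameter family of bivariate copula densities with nonzero score. Assume that it is positive and three times continuously differentiable in $(\theta,u)$, up to the boundary of the unit square. The Frank family is an example, while the Clayton family is not.

Transform the data by the preliminary margins. Write the marginal densities as
$$\frac{1+\lambda(\eta_j)}{\int(1+\lambda(\eta_j))},\qquad \int\eta_j=0.$$
The joint density has the form (4). Since $\mathbb E[Bh\mid X_j]=h_j(X_j)$, the norm $\|Bh\|_2$ controls the $L^2$ norms of $h_1$ and $h_2$, and hence also $|h_\theta|$. Thus Assumption 4 holds.

Here $F_{jj}=0$ and $G_j''=0$. Every influence function is attainable, including $\varphi^*$. In contrast with the partially linear model, the $n^{-1/4}$ condition is unnecessary.

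### 4.3 Intermediate thresholds

Every exponent between $1/6$ and $1/4$ is the threshold for some model. Under $P$, let $X$ be uniform on $[0,1]$ and let $Y$ be an independent random sign. Take $E=L^q[0,1]$, $p_\xi=1+y\lambda(\xi(x))$, and
$$\psi(\xi)=\int\lambda(\xi)+\sum_{j\ge1}j^{-\alpha}\Big(\int\lambda(\xi)e_j\Big)^2,\qquad e_j(x)=\sqrt2\cos(2\pi jx),$$
where $0<\alpha<1/8$. The density satisfies Assumption 4, and $\psi$ is a continuous quadratic polynomial in $p_\xi$. Hence Assumptions 1–3 hold. We have $\varphi^*=y$, $C=0$ and $\psi''(h,h)=2\sum_jj^{-\alpha}(\int he_j)^2$.

Let $\varepsilon\ge n^{-1/2}$ and $N=\lceil n^2\varepsilon^4\rceil$. Then
$$\inf_k\Big\{\frac{\|k\|_2}{n}+\varepsilon^2\|\psi''-B^*kB\|\Big\}\asymp\varepsilon^2N^{-\alpha}.$$
For the upper bound, take $k=2\sum_{j\le N}j^{-\alpha}Be_j\otimes Be_j$. For the lower bound, average the form over $e_1,\dots,e_N$, which gives
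$$2\|\psi''-B^*kB\|\ge2N^{-\alpha}-\|k\|_2/\sqrt N.$$
This is the familiar calculation for diagonal quadratic functionals.

For sufficiently large $q$, Theorem 2 and monotonicity in $\varepsilon_n$ show that efficient estimation is possible if and only if
$$\varepsilon_n=o\big(n^{-(1-4\alpha)/(4-8\alpha)}\big).$$

## 5. Conclusion

Under Assumptions 1–3, and for accuracy $o(n^{-1/(4+2\kappa)})$, the first two derivatives of a model determine what can be achieved from an arbitrary preliminary estimator. One convex problem gives the minimax error up to a constant factor and an $o(n^{-1/2})$ term, and the same derivatives decide efficiency. In the setting of Theorem 3, the necessity of the $n^{-1/4}$ condition is equivalent to the noncompactness of one operator. Our results do not cover unbounded likelihood ratios, or norms without type 2 such as the supremum norm.

## References

Albiac, F. and Kalton, N. J. (2006) *Topics in Banach Space Theory*, Springer.

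Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023) The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116.

Bhattacharyya, A. (1946) On some analogues of the amount of information and their use in statistical estimation, *Sankhyā*, **8**, 1–14.

Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, **50**, 381–393.

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density, *The Annals of Statistics*, **23**, 11–29.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024) Doubly-robust inference and optimality in structure-agnostic models with smoothness, arXiv:2405.08525.

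Cai, T. T. and Low, M. G. (2005) Nonquadratic estimators of a quadratic functional, *The Annals of Statistics*, **33**, 2930–2956.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018) Double/debiased machine learning for treatment and structural parameters, *The Econometrics Journal*, **21**, C1–C68.

Donoho, D. L. and Liu, R. C. (1991) Geometrizing rates of convergence, III, *The Annals of Statistics*, **19**, 668–701.

Donoho, D. L. and Nussbaum, M. (1990) Minimax quadratic estimation of a quadratic functional, *Journal of Complexity*, **6**, 290–323.

Escanciano, J. C. and Terschuur, J. R. (2026) The statistical cost of second-order orthogonality, arXiv:2611.25702.

Fan, K. (1953) Minimax theorems, *Proceedings of the National Academy of Sciences*, **39**, 42–47.

Imaizumi, M. (n.d.) Semiparametric efficient estimation by reproducing kernel Hilbert space, University of Tokyo.

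Jin, J., Mackey, L. and Syrgkanis, V. (2025) It's hard to be normal: the impact of noise on structure-agnostic estimation, arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2025) Sharp structure-agnostic lower bounds for general functional estimation, preprint.

Klaassen, C. A. J. (1987) Consistent estimation of the influence function of locally asymptotically linear estimators, *The Annals of Statistics*, **15**, 1548–1562.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations, in *Proceedings of the 35th International Conference on Machine Learning*.

Maurey, B. (1974) Un théorème de prolongement, *Comptes Rendus de l'Académie des Sciences, Série A*, **279**, 329–332.

Neykov, M. (2025) Polynomial-time near-optimal estimation over certain type-2 convex bodies, preprint.

Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non and semiparametric models, *The Annals of Statistics*, **18**, 925–938.

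Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals, in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, pp. 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates, *Electronic Journal of Statistics*, **3**, 1305–1321.

van der Vaart, A. W. (2000) *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A. W. (2014) Higher order tangent spaces and influence functions, *Statistical Science*, **29**, 679–686.

Waterman, R. P. and Lindsay, B. G. (1996) Projected score methods for approximating conditional scores, *Biometrika*, **83**, 1–13.

## Appendix. Proofs

In A.1–A.3, $\lesssim$ hides constants that depend only on $M$. Since $x^\kappa y^{1-\kappa}\le x+y$ for $x,y\ge0$, Assumption 3 gives
$$\|C(h,u)\|_2+|\psi''(h,u)|\le M\varepsilon^{\kappa-1}\|h\|\big(\|Bu\|_2+\varepsilon\|u\|\big).\tag{5}$$
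In Theorem 1 we have $\varepsilon<1$ and $\sqrt n\,\delta\le2$.

### A.1 Two lemmas

The first lemma is the second-order Rolle theorem.

**Lemma 1.** *Let Assumption 1 hold. Let $f$ be twice continuously differentiable on the open unit ball, with $|f(\xi)|\le b$ for $\|\xi\|\le\varepsilon<1$. Let $v,h_1,\dots,h_m$ have norm at most one, and let $\sum_j|a_j|\le1$. Then some $\xi$ with $\|\xi\|\le\varepsilon$ satisfies*
$$\varepsilon f'_\xi(v)+\varepsilon^2\sum_ja_jf''_\xi(h_j,h_j)\le300M^2b .$$

*Proof.* We work in the finite-dimensional span of $v$ and the $h_j$. Let $w_j$ be independent standard Brownian motions, and put
$$W^\pm_t=\sum_{j:\,\pm a_j>0}|a_j|^{1/2}w_j(t)h_j .$$
Conditioning on the $|w_j(t)|$ and using Assumption 1 gives $\mathbb E\|W_t^\pm\|^2\le M^2t$.

Let $t_0=\varepsilon^2/(18M^2)$. Let $\tau^\pm$ be the minimum of $t_0$ and the first time at which $\|W_t^\pm\|=\varepsilon/3$. By Doob's inequality, that level is reached before $t_0$ with probability at most $1/2$. Hence $\mathbb E\tau^\pm\ge t_0/2$. Define the probability measures
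$$\pi^\pm(\cdot)=\frac1{\mathbb E\tau^\pm}\,\mathbb E\int_0^{\tau^\pm}1\{W_t^\pm\in\cdot\}\,dt .$$
For $\|x\|\le2\varepsilon/3$, Dynkin's formula gives
$$\Big|\int\sum_{j:\,\pm a_j>0}|a_j|\,f''_{x+y}(h_j,h_j)\,\pi^\pm(dy)\Big|=\frac{2\,|\mathbb Ef(x+W^\pm_{\tau^\pm})-f(x)|}{\mathbb E\tau^\pm}\le\frac{144M^2b}{\varepsilon^2}.$$

Let $\pi^0$ be the law of $sv$, with $s$ uniform on $[-\varepsilon/3,\varepsilon/3]$. For the same $x$,
$$\Big|\int f'_{x+y}(v)\,\pi^0(dy)\Big|\le\frac{3b}{\varepsilon}.$$

The convolution $\pi^0*\pi^+*\pi^-$ is supported in the ball of radius $\varepsilon$. Integrate the expression in the lemma against it. For each of the three parts, integrate first over the corresponding factor. The integral is at most $3b+288M^2b$, so some point of the support satisfies the claim. ∎

The second lemma uses the extension theorem of Maurey (1974); see Albiac and Kalton (2006), Sections 6.2 and 7.4. Suppose that $X$ has type 2 and $Y$ has cotype 2, both with constant $M$, and let $U$ be a bounded operator from a closed subspace of $X$ to $Y$. The theorem states that $U$ has an extension $WV:X\to Y$, where $V$ maps $X$ into a Hilbert space, $\|V\|\le1$ and $\|W\|\le M^2\|U\|$. We also use the fact that the dual of a space of type 2 has cotype 2 with the same constant.

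**Lemma 2.** *Let Assumption 1 hold. Suppose that a kernel $k$ and numbers $a,\beta>0$ satisfy*
$$|\langle kBh,Bu\rangle|\le\|h\|\big(a\|Bu\|_2+\beta\|u\|\big)\quad\text{for all }h,u\in E.$$
*Then there is a centered kernel $\tilde k$ such that*
$$\|\tilde k\|_2\le\|k\|_2,\qquad\|B^*(k-\tilde k)B\|\lesssim\beta,\qquad\|\tilde kB\|\lesssim a,\qquad\|\tilde k\|_{\rm op}\lesssim a^2/\beta .$$

*Proof.* The space $X=L^2(P)\oplus_2E$ has type 2 with constant $M$. The map $(aBu,\beta u)\mapsto B^*kBu\in E^*$ is defined on a closed subspace of $X$ and has norm at most $\sqrt2$. Maurey's theorem gives $V$ and $W$ with norms $\lesssim1$ such that
$$\langle kBh,Bu\rangle=\langle W^*h,V(aBu,\beta u)\rangle .$$
Define a Hilbertian seminorm on $E$ by
$$|h|^2=\|W^*h\|^2+\|V(0,h)\|^2+\|Bh\|_2^2.$$
Then $|h|\lesssim\|h\|$ and
$$|\langle kBh,Bu\rangle|\le|h|\big(a\|Bu\|_2+\beta|u|\big).\tag{6}$$
Let $H$ be the Hilbert space obtained by taking the quotient by the null space and completing. The operator $B$ extends boundedly to $H$, and (6) holds there. Denote its Hilbert adjoint by $B^\dagger$.

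Put $s=\beta/a$. Let $N$ and $\Pi$ be the spectral projections of $B^\dagger B$ and $BB^\dagger$ for $(s^2,\infty)$. Then $\Pi B=BN$ and $\|B(I-N)h\|_2\le s|h|$. Moreover, $B$ maps the range of $N$ onto the range of $\Pi$, and $|u|\le\|Bu\|_2/s$ on the range of $N$.

Set $\tilde k=\Pi k\Pi$. It is centered, and $\|\tilde k\|_2\le\|k\|_2$. Taking $u$ in the range of $N$ in (6) gives $\|\Pi kBh\|_2\le2a|h|$ for all $h\in H$. Consequently,
$$\|\tilde kBh\|_2=\|\Pi kBNh\|_2\le2a|h|,\qquad\|\tilde k\|_{\rm op}\le2a/s.$$
Finally, (6) gives
$$|\langle(k-\tilde k)Bh,Bh\rangle|=|\langle kB(h+Nh),B(h-Nh)\rangle|\le4\beta|h|^2.\qquad∎$$

### A.2 Proof of Theorem 1(a)

Let $(g,k)$ be centered, let $\|\xi\|\le\varepsilon$, and put $d=p_\xi-1$. Then
$$\mathbb E_\xi T_{g,k}=\psi(0)+\langle g,d\rangle+\tfrac12\langle kd,d\rangle .$$
By Assumption 2,
$$d=B\xi+\tfrac12C(\xi,\xi)+O(\varepsilon^{2+\kappa})\quad\text{in }L^2(P),$$
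and $\psi$ has the corresponding expansion. In particular $\|d-B\xi\|_2\lesssim\varepsilon^2$. Therefore
$$\begin{aligned}|\mathbb E_\xi T_{g,k}-\psi(\xi)|\lesssim{}&\varepsilon\|\psi'-B^*g\|+\varepsilon^2\|Q_g-B^*kB\|\\&+(1+\|g\|_2)\varepsilon^{2+\kappa}+\varepsilon^3\|kB\|+\varepsilon^4\|k\|_{\rm op}.\end{aligned}$$
The Hoeffding decomposition under $P_\xi$ and the bound $p_\xi\le M$ give
$$\mathrm{Var}_\xi T_{g,k}\lesssim\frac{\|g+kd\|_2^2}{n}+\frac{\|k\|_2^2}{n^2},\qquad\|kd\|_2\lesssim\varepsilon\|kB\|+\varepsilon^2\|k\|_{\rm op}.$$
Since $\varepsilon^{2+\kappa}\le n^{-1/2}$, the root mean squared error of $T_{g,k}$ is at most a constant times the sum of (2) and $\delta$.

It remains to show that the infimum of (2) is $\lesssim\omega+\delta$. Take any centered $(g,k)$. By (5), the kernel $k$ satisfies the hypothesis of Lemma 2 with
$$a=M(1+\|g\|_2)\varepsilon^{\kappa-1},\qquad\beta=a\varepsilon+2\|Q_g-B^*kB\| .$$
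Since $\beta\ge a\varepsilon$, the resulting kernel satisfies $\|\tilde kB\|+\varepsilon\|\tilde k\|_{\rm op}\lesssim a$. Also $L(g,\tilde k)\lesssim L(g,k)+a\varepsilon^3$. The value of (2) at $(g,\tilde k)$ is thus
$$\lesssim L(g,k)+\Big(\varepsilon^3+\frac\varepsilon{\sqrt n}\Big)a\lesssim L(g,k)+(1+\|g\|_2)\delta\lesssim L(g,k)+\delta .$$
Taking the infimum over $(g,k)$ completes the proof. ∎

### A.3 Proof of Theorem 1(b)

*Step 1: derivatives of an expectation.* This step is the calculation behind the inequality of Bhattacharyya (1946). Let $S$ be a statistic with $|S|\le1$. Averaging over any randomization and over permutations of the sample, we may assume that it is a symmetric function of the data.

The function $\mu(\xi)=\int S\,p_\xi^{\otimes n}\,dP^n$ is twice continuously differentiable. Let $S_1$ and $S_2$ be the first two Hoeffding components of $S$ under $P_\xi$. Since the derivatives of $p_\xi$ integrate to zero,
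$$\begin{aligned}\mu'_\xi(h)&=\langle nS_1,B_\xi h\rangle,\\ \mu''_\xi(h,u)&=\langle nS_1,C_\xi(h,u)\rangle+\langle n(n-1)S_2,B_\xi h\otimes B_\xi u\rangle.\end{aligned}\tag{7}$$
Orthogonality of the components gives $n\,\mathbb E_\xi S_1^2+\binom n2\mathbb E_\xi S_2^2\le1$. Since $p_\xi\ge1/M$,
$$\|nS_1\|_2\lesssim\sqrt n,\qquad\|n(n-1)S_2\|_2\lesssim n.\tag{8}$$

*Step 2: a smoothed median of $T$.* Define
$$\Phi(\xi,t)=\mathbb E_\xi\tanh\frac{t-T}{r}.$$
This function is jointly twice continuously differentiable. As a function of $t$, it increases from $-1$ to $1$ with $\Phi_t>0$. Its zero $m(\xi)$ is therefore twice continuously differentiable on the open unit ball.

Let $\|\xi\|\le\varepsilon$. Since $\frac34\tanh1>\frac14$, the hypothesis on $T$ gives
$$|m(\xi)-\psi(\xi)|\le2r.\tag{9}$$
At $(\xi,m(\xi))$ we consequently have $\Phi_t\ge3/(4r\cosh^23)$, and also $|\Phi_{tt}|\le r^{-2}$. Implicit differentiation gives $m'=-\Phi_\xi/\Phi_t$ and
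$$m''=-\frac{\Phi_{\xi\xi}+\Phi_{\xi t}\otimes m'+m'\otimes\Phi_{\xi t}+\Phi_{tt}\,m'\otimes m'}{\Phi_t}.$$
Apply (7) and (8) to $\tanh((t-T)/r)$ and $\tanh'((t-T)/r)$, with $t$ fixed at $m(\xi)$. We obtain a function $g_\xi$ and a kernel $k_\xi$ such that
$$m'_\xi(h)=\langle g_\xi,B_\xi h\rangle,\qquad m''_\xi(h,u)=\langle g_\xi,C_\xi(h,u)\rangle+\langle k_\xi B_\xi h,B_\xi u\rangle,$$
with
$$\|g_\xi\|_2\lesssim\sqrt n\,r,\qquad\|k_\xi\|_2\lesssim r\Big(n+\frac{\sqrt n}{r}\cdot\sqrt n\,r+\frac{nr^2}{r^2}\Big)\lesssim nr .$$

*Step 3: moving the derivatives to the origin.* Put $f=m-\psi$ and $\sigma=1+\sqrt n\,r$. By the first part of Assumption 3, $B_\xi=R_\xi B$ for an operator $R_\xi$ on $L^2(P)$ of norm at most $M$. Let $\bar k_\xi=R_\xi^*k_\xi R_\xi$. Then $\|\bar k_\xi\|_2\lesssim nr$ and $B^*\bar k_\xi B=B_\xi^*k_\xi B_\xi$.

We have $f'_\xi=B^*g_\xi-\psi'+\ell_\xi$, where
$$\ell_\xi(u)=\langle g_\xi,(B_\xi-B)u\rangle-(\psi'_\xi-\psi')(u).$$
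Assumption 2 gives
$$\ell_\xi(u)=\langle g_\xi,C(\xi,u)\rangle-\psi''(\xi,u)+O(\sigma\varepsilon^{1+\kappa}\|u\|).$$
By (5), it follows that
$$|\ell_\xi(u)|\lesssim\sigma\varepsilon^\kappa\big(\|Bu\|_2+\varepsilon\|u\|\big).$$
Apply the Hahn–Banach theorem to the subspace $\{(Bu,\varepsilon u):u\in E\}$ of $L^2(P)\oplus_1E$. It gives $y_\xi\in L^2(P)$ with
$$\|y_\xi\|_2\lesssim\sigma\varepsilon^\kappa,\qquad\|\ell_\xi-B^*y_\xi\|\lesssim\sigma\varepsilon^{1+\kappa}.$$

Set $\bar g_\xi=g_\xi+y_\xi$. Then
$$f''_\xi-(B^*\bar k_\xi B-Q_{\bar g_\xi})=\langle g_\xi,C_\xi-C\rangle-\langle y_\xi,C\rangle-(\psi''_\xi-\psi''),$$
and this form has norm $\lesssim\sigma\varepsilon^\kappa$. Hence
$$\varepsilon\|f'_\xi-(B^*\bar g_\xi-\psi')\|+\varepsilon^2\|f''_\xi-(B^*\bar k_\xi B-Q_{\bar g_\xi})\|\lesssim\sigma\varepsilon^{2+\kappa}.\tag{10}$$

*Step 4: one pair for all directions.* For a constant $c$ depending only on $M$, all the pairs $(\bar g_\xi,\bar k_\xi)$ belong to the weakly compact convex set
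$$\mathcal K=\{(g,k):\|g\|_2\le c(\sqrt n\,r+\sigma\varepsilon^\kappa),\ \|k\|_2\le cnr\}.$$
Let $\mathcal D$ be the convex set of pairs $(v,\sum_ja_jh_j\otimes h_j)$ with $v,h_j,a_j$ as in Lemma 1. On $\mathcal K\times\mathcal D$, define
$$\Lambda=\varepsilon(B^*g-\psi')(v)+\varepsilon^2\sum_ja_j(B^*kB-Q_g)(h_j,h_j).$$
Fix an element of $\mathcal D$. By (9), Lemma 1 applies to $f$ with $b=2r$. At the point $\xi$ that it provides, (10) shows that the pair $(\bar g_\xi,\bar k_\xi)$ has $\Lambda\lesssim r+\sigma\varepsilon^{2+\kappa}$.

The function $\Lambda$ is affine in each argument, and it is weakly continuous on the weakly compact set $\mathcal K$. Under these conditions the minimax theorem of Fan (1953) gives $\min_{\mathcal K}\sup_{\mathcal D}\Lambda=\sup_{\mathcal D}\min_{\mathcal K}\Lambda$. Thus a single $(g,k)\in\mathcal K$ satisfies
$$\varepsilon\|\psi'-B^*g\|+\varepsilon^2\|Q_g-B^*kB\|=\sup_{\mathcal D}\Lambda\lesssim r+\sigma\varepsilon^{2+\kappa}.$$
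For this pair, $L(g,k)\lesssim r+\sigma\delta$. Since $\sqrt n\,\delta\le2$, we have $\sigma\delta\le\delta+2r$. Therefore $\omega\lesssim r+\delta$. ∎

### A.4 Proof of Theorem 2

(a) The functional $\psi_\varphi(\xi)=\psi(\xi)-\langle\varphi,p_\xi\rangle$ satisfies Assumptions 2 and 3, with a constant depending only on $M$ and $\|\varphi\|_2$. An estimator $T_n$ attains $\varphi$ exactly when $T_n-\mathbb P_n\varphi$ estimates $\psi_\varphi$ with error $o_{P_\xi}(n^{-1/2})$ uniformly.

Since $\delta=o(n^{-1/2})$, Theorem 1 shows that this is possible if and only if the value $\omega$ for $\psi_\varphi$ is $o(n^{-1/2})$. The function $L$ for $\psi_\varphi$, evaluated at $(g-\varphi,k)$, equals
$$\frac{\|g-\varphi\|_2}{\sqrt n}+\frac{\|k\|_2}{n}+\varepsilon_n\|\psi'-B^*g\|+\varepsilon_n^2\|Q_g-B^*kB\| .$$
This gives (3). Adding $\mathbb P_n\varphi$ to the proposed estimator of $\psi_\varphi$ gives an estimator of the form (1). Theorem 1 is nonasymptotic, so the argument also applies along subsequences and to models that vary with $n$.

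(b) Let $\|\xi_n\|\le\varepsilon_n$, and write $\mathbb G_n=\sqrt n(\mathbb P_n-P_{\xi_n})$. The densities $p_{\xi_n}$ are bounded and converge to one in $L^2(P)$. Lindeberg's theorem therefore gives $\mathbb G_ng\rightsquigarrow\mathcal N(0,\|g\|_2^2)$ for every mean-zero $g\in L^2(P)$. Thus (3) with $\varphi=\varphi^*$ implies efficiency.

Conversely, let $T_n$ be efficient. Along the indices with $\varepsilon_n\le n^{-1/3}$, the pair $(\varphi^*,0)$ satisfies (3). We may therefore assume that $\sqrt n\,\varepsilon_n\to\infty$.

Let $\|\xi_n\|\le\varepsilon_n/2$ and $U_n=\sqrt n(T_n-\psi(\xi_n))$. Fix $h\in E$ and $t\in\mathbb R$. By Assumption 2,
$$\sqrt n\,\big(p_{\xi_n+th/\sqrt n}/p_{\xi_n}-1\big)\to tBh\quad\text{in }L^2(P).$$
Hence the log likelihood ratio of the samples at these two parameters is
$$t\,\mathbb G_nBh-\tfrac12t^2\|Bh\|_2^2+o_{P_{\xi_n}}(1).$$
Under $\xi_n+th/\sqrt n$, efficiency gives $U_n\rightsquigarrow\mathcal N(t\psi'(h),\|\varphi^*\|_2^2)$.

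Let $(U,G)$ be any subsequential limit of $(U_n,\mathbb G_n\varphi^*)$ under $P_{\xi_n}$. Along a further subsequence, $\mathbb G_nBh$ converges jointly with them to some $G_h$. Le Cam's third lemma gives
$$\mathbb E\big[U\exp(tG_h-\tfrac12t^2\|Bh\|_2^2)\big]=t\psi'(h).$$
Both $U$ and $G_h$ are marginally normal, so we may differentiate at $t=0$. This gives $\mathbb E[UG_h]=\langle\varphi^*,Bh\rangle$, and therefore
$$\mathbb E(U-G_h)^2=\|\varphi^*-Bh\|_2^2=\mathbb E(G-G_h)^2.$$
The right side can be made arbitrarily small by the choice of $h$. Hence $U=G$.

Thus $\varphi^*$ is attainable at accuracy $\varepsilon_n/2$. Part (a) gives (3), which is unchanged when $\varepsilon_n$ is doubled. ∎

### A.5 Proof of Theorem 3

If (3) holds with $\varepsilon_n=\tau n^{-1/4}$, then $B^*\varphi=\psi'$ and $\|Q_\varphi-B^*k_nB\|\to0$. Each $B^*k_nB$ is compact, so $Q_\varphi$ is compact.

Conversely, let $\varphi$ be an influence function with $Q_\varphi$ compact. By the approximation property, $Q_\varphi$ is a norm limit of finite sums of products of elements of $E^*$. Since $E$ is reflexive and $B$ is injective, the range of $B^*$ is dense in $E^*$. After symmetrization, $Q_\varphi$ is therefore a limit of forms $B^*kB$ with $k$ of finite rank.

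By running through these approximations slowly, we obtain kernels with
$$\|k_n\|_2\le n^{1/4},\qquad\gamma_n:=\|Q_\varphi-B^*k_nB\|\to0.$$
Then $(\varphi,k_n)$ satisfies (3) whenever $\sqrt n\,\varepsilon_n^2\gamma_n\to0$. This includes $\varepsilon_n=\tau n^{-1/4}$. It also includes sequences in the range of Theorem 2 for which $n^{1/4}\varepsilon_n$ diverges sufficiently slowly. This proves (a) and (c).

For (b), if $\varepsilon_n=o(n^{-1/4})$, then $(\varphi^*,0)$ satisfies (3). Otherwise $\varepsilon_n\ge\tau n^{-1/4}$ along a subsequence, for some $\tau>0$. An efficient estimator would be efficient at accuracy $\tau n^{-1/4}$ along that subsequence. Theorem 2(b) and the first paragraph would then make $Q_{\varphi^*}$ compact. ∎

### A.6 Proof of Theorem 4

Under $P$, let $X_1,X_2,\dots$ be independent standard normal variables, and let $Y$ be an independent random sign. For $\xi\in\ell^2$, define
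$$p_\xi=1+\tfrac12\,y\sin\Big(\sum_j\xi_jx_j\Big),\qquad\mu_j(\xi)=\mathbb E_\xi[2YX_j]=\xi_je^{-\|\xi\|^2/2},$$
and
$$\psi(\xi)=\mu_1(\xi)+\sum_{j\ge2}\frac{\mu_j(\xi)^3}{\log j}.$$
The first three derivatives of $\psi$ are bounded on the unit ball. By Gaussian moment bounds, so are those of $p_\xi$. Also $\|Bh\|_2=\|h\|/2$. Thus Assumptions 1–3 hold with $\kappa=1$, and $\varphi^*=2yx_1$.

(a) Put $\hat\mu_j=\mathbb P_n(2yx_j)$ and $t_j=c_0\sqrt{\log(nj)/n}$. The variables $2YX_j$ are sub-Gaussian uniformly in $j$ and $\xi$. For a sufficiently large constant $c_0$, a union bound shows that
$$|\hat\mu_j-\mu_j|\le t_j/2\quad\text{for all }j$$
with probability tending to one, uniformly in $\xi$.

On this event, $|\hat\mu_j|\le t_j$ implies $|\mu_j|\le3t_j/2$, and $|\hat\mu_j|>t_j$ implies $|\hat\mu_j|\le2|\mu_j|$. In both cases,
$$\big|\hat\mu_j^3\,1\{|\hat\mu_j|>t_j\}-\mu_j^3\big|\le4t_j\mu_j^2 .$$
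Define
$$T_n=\hat\mu_1+\sum_{j\ge2}\frac{\hat\mu_j^3\,1\{|\hat\mu_j|>t_j\}}{\log j},$$
and set $T_n=0$ if the series diverges. On the event above,
$$|T_n-\psi(\xi)-(\hat\mu_1-\mu_1)|\le4\varepsilon_n^2\sup_{j\ge2}\frac{t_j}{\log j}=O\Big(\varepsilon_n^2\sqrt{\frac{\log n}{n}}\Big)=o(n^{-1/2}).$$
Thus $T_n$ attains $\varphi^*$ and is efficient.

(b) Let $U_n$ have symmetric kernel $u$ and maximal root mean squared error $\rho$. Hoeffding's variance formula gives
$$\mathrm{Var}_0\,u\le\binom nK\mathrm{Var}_0\,U_n\le n^K\rho^2.$$
Let $e_j$ be the coordinate vectors, and put $L_j=p_{\varepsilon_ne_j}^{\otimes K}$. The functions $L_j-1$ are centered and mutually orthogonal in $L^2(P^K)$, with squared norms at most $2^K$.

Average over $j=2,\dots,N+1$, where $N=n^{K+1}$. Since $\psi(0)=0$,
$$\begin{aligned}\frac{e^{-3/2}\varepsilon_n^3}{\log(N+1)}&\le\frac1N\sum_j\psi(\varepsilon_ne_j)\\&\le2\rho+\Big|\int u\,\frac1N\sum_j(L_j-1)\,dP^K\Big|\le2\rho+\frac{2^{K/2}\rho}{\sqrt n}.\end{aligned}$$
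Hence $\rho$ is at least a constant multiple of $n^{-3c}/\log n$. Since $c<1/6$, $n\rho^2\to\infty$. ∎

### A.7 Proof of Proposition 1

Here constants may depend on $q$ and on the quantities in Assumption 4. Assumption 1 is standard. For $h\in E$, put
$$h^\sharp(z)=|h_\theta|+\sum_j|h_j(x_j)|+|h|_2 .$$
Then $\|h^\sharp\|_{L^s(P)}\lesssim|h|_s$ for $2\le s\le q$. Let $\xi,\xi'$ be in the unit ball and put $w=\xi-\xi'$. The chain rule gives the pointwise bounds
$$|B_\xi h|\lesssim h^\sharp,\qquad|C_\xi(h,u)|\lesssim h^\sharp u^\sharp,$$
$$|(C_\xi-C_{\xi'})(h,u)|\lesssim\min(1,w^\sharp)\,h^\sharp u^\sharp+\|w\|\,\|h\|\,\|u\| .$$
We have $\min(1,w^\sharp)\le(w^\sharp)^\kappa$ and $(2+\kappa)/q\le1/2$. Hölder's inequality therefore gives $\|C_\xi-C_{\xi'}\|\lesssim\|w\|^\kappa$. The directional derivatives exist in $L^2(P)$ by dominated convergence, and their continuity in operator norm gives Fréchet differentiability. This proves Assumption 2.

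Next, $\|B_\xi u\|_2\lesssim|u|_2\lesssim\|Bu\|_2$. Define $s$ by
$$\frac1s=\frac12-\frac1q=\frac\kappa2+\frac{1-\kappa}q.$$
Hölder's inequality and interpolation give
$$\|C(h,u)\|_2\lesssim|h|_q|u|_s\lesssim\|h\|\,\|Bu\|_2^\kappa\,\|u\|^{1-\kappa}.$$
Since $\psi''=0$, Assumption 3 follows.

The chain rule also gives
$$Q_g(h,h)=-\sum_j\int h_j^{\top}(D_jg)\,h_j\,d\nu_j+S_g(h,h).\tag{11}$$
Here $S_g$ is a finite sum of terms $\mathbb E[g\,a(Z)\,l\,l']$ with $a$ bounded. Each of $l,l'$ is a coordinate of one of
$$h_\theta,\qquad h_j(X_j),\qquad\int G_j'(Z,x)h_j(x)\,d\nu_j(x),$$
and the two are never point evaluations with the same index $j$.

Each such term has a square-integrable kernel. For point evaluations with $j\ne l$, this kernel is $\mathbb E[ga\mid X_j,X_l]$ times the bounded joint density. For a term with one point evaluation, it is bounded by a constant times $\rho_j\,\mathbb E[|g|\mid X_j]$. The remaining kernels are bounded. Thus $S_g$ is a Hilbert–Schmidt form for the norm $|\cdot|_2$. Since $B$ has a bounded left inverse for this norm, $S_g=B^*kB$ for some kernel $k$.

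If $\varphi$ is an influence function and all $D_j\varphi$ vanish, the fixed pair $(\varphi,k)$ satisfies (3).

Conversely, suppose that $\varphi$ is attainable. It is then attainable at accuracy $\tau n^{-1/4}$ for some $\tau>0$. By the first paragraph of A.5, it is an influence function and $Q_\varphi$ is compact. Hence the multiplication form in (11) is compact on $E$. Since $E$ has finite codimension, this form is also compact on the full product space.

If some $D_j\varphi$ were nonzero, there would be a vector $v$ and a set $\mathcal S$ of positive measure on which $v^\top(D_j\varphi)v$ has a fixed strict sign. Since $\nu_j$ is nonatomic, there is an orthogonal sequence of sign functions $s_m$ on $\mathcal S$. The functions $v\,s_m1_{\mathcal S}$ converge weakly to zero in $L^q$, while the multiplication form takes the same nonzero value on all of them. This contradicts compactness. ∎
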